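# Increasing Returns and the Price of Equity in Identical Parallel Queues with Service Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the transplant rate of a waitlist depends on its organ supply rate $\mu$. The waitlist is the first-come-first-served GI/MI/1+GI$_S$ queue of Li and Mehrotra (2023), with patient arrival intensity $\lambda$. We show that a function $f$ is a locally uniform limit of such transplant curves if and only if $f$ is nondecreasing, $f(\mu)/\mu$ is nonincreasing, and $0\le f(\mu)\le\min\{\mu,\lambda\}$. Mixtures of exponential distributions suffice. Returns to supply can therefore be increasing, and equity can conflict with efficiency even among identical waitlists. For $K$ identical waitlists, the best split of organs outperforms the equal split by a factor of at most $2-1/K$, and this constant is sharp at every arrival intensity and supply level. If organs instead go to the sickest patient, and severity is a stochastically monotone Markov process, the limiting curves are exactly the concave functions in the same class. Finally, among inter-arrival distributions with a monotone renewal density, we determine those whose first-come-first-served curve is concave for every bounded patience distribution.

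## 1. Introduction

A transplant system must divide scarce organs among many waitlists on which patients die. Li and Mehrotra (2023) model each waitlist as a GI/MI/1+GI$_S$ queue. Patients arrive as a renewal process, organs arrive as a Poisson process and are assigned first-come-first-served (FCFS), and a patient may die at any time before transplant. Using United States liver data, they fit mixtures of exponential distributions to both inter-arrival and patience times. Their computations show a conflict between equity and efficiency, which they trace to differences in the scale and mortality risk of the waitlists.

### 1.1. Inequity among Identical Waitlists

We ask whether the conflict disappears when those differences do. *If the waitlists are statistically identical, can favoring some of them produce more transplants, and how many more?* The answer depends on the shape of the *transplant curve* $T(\mu)$, the transplant rate at supply rate $\mu$. If $T$ is concave, the equal split is optimal. This is the case in the usual fluid model, where $T(\mu)=\min\{\mu,\lambda\}$.

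The following example, made rigorous in Lemma 4, shows what that model misses. Patients arrive in long bursts that occupy a third of the time, at rate 300 within a burst. Thirty percent are robust and can outlast a burst. The rest are frail and cannot.

At supply 30, the robust patients are all transplanted. Raising the supply to 90 achieves nothing, because robust patients still accumulate at the head of the list during each burst, and frail patients die behind them. Above 90, the organs reach frail patients and $T(\mu)=\min\{\mu/3,100\}$. Two such waitlists therefore perform 60 transplants per unit time under the split $(90,90)$, and 80 under the split $(30,150)$.

### 1.2. Contributions

The FCFS results assume bounded patience and a bounded continuous inter-arrival density.

**All attainable transplant curves.** Three elementary restrictions apply to an FCFS curve: it is nondecreasing, the fraction of organs used is nonincreasing, and it exceeds neither supply nor demand. Up to locally uniform approximation, there are no others (Theorem 1). This remains true within the distribution families fitted by Li and Mehrotra, if the number of mixture components is unrestricted.

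**The exact price of equity.** We find the worst-case loss from equal treatment of $K$ identical waitlists, for any lower and upper limits on the allocation rates (Theorem 2). Without limits it is a factor of $2-1/K$. Two-component mixtures approach the worst case.

**Conditions for diminishing returns.** When severity is a stochastically monotone Markov process, serving the sickest patient first gives a concave curve for every arrival process. Concavity is then the only additional restriction (Theorem 3). Under FCFS, a nondecreasing renewal density guarantees concavity. In contrast, every non-exponential mixture of exponential inter-arrival times violates concavity for some patience distribution (Theorem 4).

### 1.3. Literature Review

The closest result on shape is due to Armony et al. (2009). They use sample-path arguments to prove that lost sales are convex in capacity in an M/M/S queue whose balking and reneging rate is an increasing concave function of the head count. Bhattacharya and Ephremides (1991) prove monotonicity properties of queues with impatient customers, and Lemma 1 is of that standard kind. Integral equations for the offered waiting time go back to Daley (1965), Stanford (1979), and Baccelli et al. (1984). Movaghar (2006) treats Markovian arrivals with abandonment until the end of service. Lemma 2 is a form of the classical balance equation suited to our purpose.

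Bassamboo and Randhawa (2010, 2016) show, in fluid models, that the patience hazard rate governs capacity sizing and that differentiating among identical customers can reduce queue length or waiting. The abandonment rate in those models depends only on supply and demand. Towsley and Panwar (1992) study the optimality of serving the stochastically earliest deadline first. Our concern is the curvature of the throughput under such rules.

Our measure of loss is a price of fairness in the sense of Bertsimas et al. (2011). Arnosti et al. (2026) obtain a sharp factor of two for matching with abandonment, but theirs compares online and omniscient policies under Poisson arrivals and exponential patience.

Nondecreasing functions with $f(\mu)/\mu$ nonincreasing are familiar in interpolation theory, where they are known to lie within a factor of two of a concave function (Bennett and Sharpley 1988, Chapter 2). The upper bound in Theorem 2 is a version of that fact. The new point is that queues realize all such functions that respect supply and demand. We know of no earlier characterization of this kind.

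### 1.4. Organization and Basic Notation

Section 2 defines the model, and Section 3 constructs the waitlists used in the proofs. Section 4 gives the main results, Section 5 gives conditions for concavity, and Section 6 concludes. The longer proofs are in the Appendix. We write $x\wedge z=\min\{x,z\}$, $[x]_+=\max\{x,0\}$, and $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$.

## 2. Model Formulation

### 2.1. Transplant Curve of a GI/MI/1+GI$_S$ Queue

Inter-arrival times $t^i$ have distribution $A$, patience times $y^i$ have survival function $\bar G$, and service times $s^i$ are exponential with rate $\mu$. All are independent.

**Assumption 1.** *$A$ has a bounded continuous density on $[0,\infty)$ and finite mean $1/\lambda$. Also, $\bar G(\bar y)=0$ for some finite $\bar y$.*

Let $M=\sum_{i\ge1}A^{*i}$ be the renewal function, $m$ its continuous density, and $\hat A$ the Laplace–Stieltjes transform of $A$. The offered waiting times satisfy
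$$\xi^{i+1}=\big[\min\{\xi^i+s^i,\max\{\xi^i,y^i\}\}-t^{i+1}\big]_+. \tag{1}$$
From every state in $[0,\bar y]$, this chain is at $0$ after a fixed number of steps with probability bounded away from zero. It therefore converges to a unique stationary distribution.

Let $\xi$ be stationary and let $S=\xi+s$ be the offered sojourn time. A patient is transplanted when their patience exceeds $S$. The transplant curve is thus
$$T(\mu)=\lambda\,\mathbb E\bar G(S),\qquad T(0)=0,$$
and the abandonment probability is $1-T(\mu)/\lambda$.

**Definition 1.** A function $f$ on $[0,\infty)$ is *admissible* if it is nondecreasing, $f(\mu)/\mu$ is nonincreasing, and $0\le f(\mu)\le\min\{\mu,\lambda\}$.

An admissible function satisfies
$$f(\mu)\min\{1,x\}\le f(x\mu)\le f(\mu)\max\{1,x\},\qquad x\ge0. \tag{2}$$
In particular it is 1-Lipschitz, so pointwise convergence of admissible functions is locally uniform.

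**Lemma 1.** *Under Assumption 1, $T$ is admissible, and $T(\mu)<\mu$ for $\mu>0$.*

*Proof.* Give two waitlists the same patients and nested Poisson organ streams of rates $\mu<\nu$. The set of patients waiting under $\nu$ is always contained in the set waiting under $\mu$. Indeed, at a common organ arrival, the first patient in the larger set is either absent from the smaller set or first in it as well. Hence every death under $\nu$ also occurs under $\mu$, and $T$ is nondecreasing.

Poisson arrivals see time averages (Wolff 1982), so $T(\mu)/\mu$ is the fraction of time that the list is nonempty. By the same inclusion, this fraction is nonincreasing. It is less than one because $\mathbb P[\xi=0]>0$ and $A$ is continuous. ∎

### 2.2. Allocation to Identical Waitlists

Consider $K$ waitlists with the same curve $T$ and total supply $K\mu$, where $T(\mu)>0$. Waitlist $k$ receives $x_k\mu$. Given limits $0\le x_L\le1\le x_U\le\infty$, define
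$$\mathcal X=\Big\{x\in\mathbb R^K: x_L\le x_k\le x_U,\ \sum_kx_k\le K\Big\},\qquad \Gamma=\max_{x\in\mathcal X}\frac{\sum_kT(x_k\mu)}{K\,T(\mu)}.$$
Every $x\in\mathcal X$ has a coordinate at most $1$. The equal split is therefore best among the allocations that equalize abandonment probabilities. We call $\Gamma$ the *price of equity*.

### 2.3. Sickest-First Waitlists

In a *sickest-first waitlist*, each patient has an observable severity. It evolves as a time-homogeneous Markov process on $\Sigma\cup\{\dagger\}$, where $\Sigma\subseteq\mathbb R$ is a Borel set and death $\dagger$ is absorbing and ranked above $\Sigma$. The process is *stochastically monotone*: its value at any later time is stochastically nondecreasing in its current value.

Severity paths are independent and identically distributed. These paths, the patient arrival process, and the Poisson organ stream are mutually independent. Each organ goes to a waiting patient of highest severity, with ties broken by arrival order, and is lost if nobody is waiting. The list starts empty, and its transplant curve is
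$$\liminf_{\tau\to\infty}\tau^{-1}\,\mathbb E[\text{number of transplants in }[0,\tau]].$$

## 3. Construction using Separated Time Scales

### 3.1. A Renewal Identity

The offered sojourn time has density $\varphi(x)=\mu\,\mathbb E[e^{-\mu(x-\xi)};\xi\le x]$.

**Lemma 2.** *Under Assumption 1, for all $x\ge0$,*
$$\mu\,\mathbb P[S>x]=\varphi(x)+\mathbb E\big[\bar G(S)\,m(S-x);\,S>x\big]. \tag{3}$$
*Consequently,*
$$\mu\,\mathbb ES=1+\mathbb E\big[\bar G(S)M(S)\big]. \tag{4}$$

*Proof.* Let $Y=\min\{S,\max\{\xi,y\}\}$. The event $\{Y>x\}$ is the disjoint union of $\{\xi>x\}$ and $\{\xi\le x<S,\ y>x\}$. Also $\mathbb P[\xi\le x<S]=\varphi(x)/\mu$. Stationarity in (1) therefore gives
$$\mathbb P[\xi>x]=\int_0^\infty\Big(\mathbb P[\xi>x+t]+\frac{\bar G(x+t)\varphi(x+t)}{\mu}\Big)\,dA(t).$$
Iterate this equation. The remainder vanishes because $\xi$ is bounded, and we obtain
$$\mu\,\mathbb P[\xi>x]=\int_0^\infty\bar G(x+t)\varphi(x+t)m(t)\,dt.$$
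Adding $\varphi(x)$ gives (3). Integrating (3) over $x\ge0$ gives (4). ∎

### 3.2. A Family of Waitlists

Fix $n\ge1$ and *levels*
$$1=b_1>\dots>b_n>b_{n+1}=0,\qquad \infty=m_0>m_1>\dots>m_n=\lambda.$$
For an integer $N\ge2$, define
$$\bar G_N(x)=\mathbf 1\{x<N^{2n}\}\sum_{i=1}^n(b_i-b_{i+1})e^{-x/N^{2i-1}},\qquad m^{(N)}(x)=\lambda+\sum_{i=1}^{n-1}(m_i-m_{i+1})e^{-x/N^{2i}}. \tag{5}$$
The patience time is a *capped mixture*: the minimum of a constant and a mixture of exponential variables. The time scales of patience alternate with those of the renewal density.

The next lemma is classical in type. For $n=2$ it describes the interrupted Poisson process (Kuczura 1973).

**Lemma 3.** *$m^{(N)}$ is the renewal density of a mixture $A_N$ of $n$ exponential distributions with mean $1/\lambda$.*

*Proof.* The Laplace transform $\hat m$ of $m^{(N)}$ has $n$ simple poles in $(-\infty,0]$, all with positive residues. Thus $\hat m'<0$ on the real line away from the poles. The function $1+\hat m$ has one simple zero between each pair of consecutive poles and one to the left of all of them. These are all its zeros.

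It follows that $\hat A_N:=1-1/(1+\hat m)$ vanishes at infinity and has $n$ simple negative poles, with residues $-1/\hat m'>0$. Since $\hat A_N(0)=1$, it is the transform of a mixture of exponentials. Finally, $\hat A_N/(1-\hat A_N)=\hat m$, and $(1-\hat A_N(\theta))/\theta\to1/\lambda$ as $\theta\downarrow0$. ∎

The waitlist $(A_N,\bar G_N)$ satisfies Assumption 1, as well as the distributional assumptions of Li and Mehrotra (2023). Let $T_N$ be its FCFS transplant curve.

## 4. Main Results

### 4.1. Attainable Transplant Curves

**Theorem 1 (characterization of FCFS curves).** *Fix $\lambda>0$. A function on $[0,\infty)$ is a locally uniform limit of transplant curves of FCFS waitlists with intensity $\lambda$ satisfying Assumption 1 if and only if it is admissible. The inter-arrival times can be taken to be finite mixtures of exponentials, and the patience times capped finite mixtures.*

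The proof rests on the following lemma, which is proved in Appendix A.1.

**Lemma 4 (limit under separated time scales).** *For every $\mu\ge0$,*
$$\lim_{N\to\infty}T_N(\mu)=\lambda\max_{1\le j\le n}\min\{b_j,\ \mu/m_j\}. \tag{6}$$

The example of Section 1.1 has $(b_1,b_2)=(1,0.3)$ and $(m_1,m_2)=(300,100)$.

*Proof of Theorem 1.* Admissibility is preserved by limits, so necessity follows from Lemma 1. For sufficiency, Lemma 4 reduces the task to approximating an admissible $f$ by functions of the form (6).

Associate with each pair $(b,c)\in(0,1]\times[\lambda,\infty)$ the function $\lambda\min\{b,\mu/c\}$. Fix $0<\delta<\min\{1,\lambda\}$. For each multiple $\nu$ of $\delta$ in $(0,1/\delta]$ with $f(\nu)>0$, take the pair $(f(\nu)/\lambda,\ \lambda\nu/f(\nu))$. Its function is $f(\nu)\min\{1,\mu/\nu\}$, which lies below $f$ by (2) and meets $f$ at $\nu$.

Add the pairs $(1,\lambda/\delta^2)$ and $(\delta/\lambda,\lambda)$, whose functions are at most $\delta$ on $[0,1/\delta]$. Since $f$ is 1-Lipschitz, the maximum of all these functions is within $\delta$ of $f$ on $[0,1/\delta]$.

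Delete a pair $(b,c)$ whenever a different pair has $b'\ge b$ and $c'\le c$. This leaves the maximum unchanged. The remaining pairs can be listed so that both coordinates strictly decrease, starting with $b=1$ and ending with $c=\lambda$. Their maximum therefore has the form (6). ∎

### 4.2. The Price of Equity

**Theorem 2 (sharp price of equity).** *Fix $\lambda,\mu>0$, $K$, and the limits $x_L,x_U$. Over FCFS waitlists with intensity $\lambda$ satisfying Assumption 1 and $T(\mu)>0$,*
$$\sup\Gamma=\max_{x\in\mathcal X}\frac1K\sum_{k=1}^K\max\{1,x_k\}. \tag{7}$$
*The supremum is unchanged if inter-arrival times are restricted to mixtures, and patience times to capped mixtures, of two exponentials. In particular:*

*(i) Without limits ($x_L=0$, $x_U=\infty$), $\sup\Gamma=2-1/K$.*

*(ii) If $x_L<x_U<\infty$, then $\sup\Gamma\le1+\dfrac{(1-x_L)(x_U-1)}{x_U-x_L}$, with equality in the limit $K\to\infty$.*

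*Proof.* The inequality "$\le$" in (7) follows from (2).

For the reverse inequality, it suffices to consider $x\in\mathcal X$ with positive coordinates, since such points are dense in $\mathcal X$. Choose $0<c<\min\{\lambda,\mu\}$ with $c\le x_k\mu$ and $cx_k\le\lambda$ for all $k$. Apply Lemma 4 with $n=2$, $b_2=c/\lambda$, and $m_1=\lambda\mu/c$. The limiting curve is
$$f(\nu)=\max\big\{\min\{\lambda,c\nu/\mu\},\ \min\{c,\nu\}\big\}.$$
Thus $f(\mu)=c$ and $f(x_k\mu)=c\max\{1,x_k\}$, which proves (7).

In case (i), the convex function in (7) is maximized at the vertex $(K,0,\dots,0)$. In case (ii), bound $\max\{1,x\}$ by its chord over $[x_L,x_U]$. The bound is approached by giving $x_U$ to $\lfloor K(1-x_L)/(x_U-x_L)\rfloor$ waitlists and $x_L$ to the others. ∎

**Remark 1 (comparison with Li and Mehrotra 2023).** Their algorithm relies on continuity of the performance measures in $\mu$ and does not use convexity. Theorem 1 shows that convexity of the abandonment probability is unavailable under their assumptions. Their case study sets total supply at 87.9% of demand and confines each waitlist to between 65% and 95%. For identical waitlists, these limits reduce the worst-case gain from unequal treatment to about 6.2%, by Theorem 2(ii).

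## 5. Conditions for Diminishing Returns

A concave transplant curve gives $\Gamma=1$. Conversely, a continuous curve that is not concave fails midpoint concavity. It then gives $\Gamma>1$ for two waitlists without allocation limits, at some supply level.

### 5.1. The Order of Service

**Theorem 3 (characterization of sickest-first curves).**

*(i) Every sickest-first waitlist, as defined in Section 2.3, has a concave transplant curve. The patient arrivals may be any locally finite point process.*

*(ii) The locally uniform limits of sickest-first curves with stationary arrivals of intensity $\lambda$ are exactly the concave admissible functions. The distributions of Section 3.2, served earliest deadline first, suffice.*

The proof is in Appendix A.2. Part (i) covers the following cases.

- FCFS with increasing-failure-rate patience: severity is the time since arrival.
- Last-come-first-served with decreasing-failure-rate patience: severity is minus the time since arrival.
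- Priority by death rate among classes with exponential patience: severity is the death rate.
- Earliest deadline first with any patience distribution: severity is minus the remaining patience.

Under FCFS with a mixture of exponential patience times, a longer wait indicates a lower death rate, so the rule favors the patients who can best afford to wait. Replacing severity-based priority by FCFS with mixed patience can therefore change the shape of the allocation problem.

### 5.2. The Arrival Process

For $\theta>0$, let $\Psi(\theta)=\theta/(1-\hat A(\theta))$.

**Theorem 4 (arrival conditions under FCFS).** *Let $A$ satisfy Assumption 1.*

*(i) If $m$ is nondecreasing, then $T$ is concave for every bounded patience distribution.*

*(ii) If $\Psi$ is not convex, then $T$ is not concave for some capped mixture of two exponential patience times.*

*(iii) If $m$ is monotone, then $T$ is concave for every bounded patience distribution if and only if $m$ is nondecreasing.*

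The proof is in Appendix A.3. Part (i) includes inter-arrival times that are sums of two independent exponentials. It also includes Poisson arrivals, where the classical closed-form solution is available and we claim no novelty.

Mixtures of exponentials have decreasing failure rate and hence a nonincreasing renewal density (Brown 1980). That density is constant only for Poisson arrivals. So *every* non-exponential finite mixture admits increasing returns for some patience distribution.

Large losses nevertheless require extreme inputs, as the following bounds show. They are proved in Appendix A.4.

**Proposition 1.** *Under Assumption 1, let $\alpha=1-T(\mu)/\lambda<1$ be the abandonment probability at the equal split. Then $\Gamma\le1+\alpha$. If also $\mu\le\lambda$, $m$ is nonincreasing, and $A$ has finite squared coefficient of variation $c_a^2$, then*
$$\Gamma\le1+\tfrac12(c_a^2-1)\,\alpha.$$

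## 6. Concluding Remarks

Differences among waitlists are not needed for equity to conflict with efficiency. Bursty arrivals and mixed patience, combined with FCFS, can approximate every admissible transplant curve. Equal treatment of identical waitlists can then forgo nearly half of the attainable transplants. Sickest-first service with monotone severity removes this loss.

These are worst-case results. The extremal waitlists have widely separated time scales, and we do not claim that the curves fitted to the liver data are nonconcave. For non-monotone renewal densities, we leave open whether convexity of $\Psi$ is sufficient, as well as necessary, for concavity under every bounded patience distribution.

## Appendix A. Proofs

### A.1. Proof of Lemma 4

Let $f$ be the right side of (6). It equals $\lambda b_j$ on the interval $I_j=(b_jm_j,\ b_jm_{j-1})$. We first prove convergence on each $I_j$, and then use admissibility for the remaining values of $\mu$.

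Fix $\mu\in I_j$, put $\sigma=N^{2j-2}$, and write $\bar G,m$ for the functions in (5). Splitting the sums in (5) at index $j$ gives, for all $x\ge0$,
$$b_j\Big(1-\frac{x}{N\sigma}\Big)\le\bar G(x)\le b_j+e^{-Nx/\sigma},\qquad M(x)\le m_jx+m_1\sigma. \tag{8}$$
The lower bound remains valid beyond the cap, where it is negative.

**Step 1. Lower bound.** By (8),
$$\bar G(x)M(x)\le m_j(b_jx+\sigma/N)+m_1\sigma\le b_jm_jx+2m_1\sigma.$$
Since $\mathbb ES<\infty$, identity (4) yields $(\mu-b_jm_j)\mathbb ES\le1+2m_1\sigma$. Hence
$$T_N(\mu)\ge\lambda b_j\Big(1-\frac{\mathbb ES}{N\sigma}\Big)=\lambda b_j-O(1/N).$$

**Step 2. Upper bound.** For $j=1$ we have $T_N\le\lambda=\lambda b_1$. Let $j\ge2$ and put $Z=\sigma/\sqrt N$, so that $Z\to\infty$. We show that $\mathbb P[S\le Z]\to0$.

Subtract (3) at $x$ from (3) at $0$. Since $\varphi(0)\ge0$, $\bar G\le1$, and $m$ is nonincreasing,
$$\mathbb E\big[\bar G(S)m(S)-\mu;\ S\le x\big]\le\varphi(x)+\mathbb E\big[m(S-x)-m(S);\ S>x\big]. \tag{9}$$

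For the left side, (5) gives $m(u)\ge m_{j-1}e^{-u/\sigma}$. Recall that $\mu<b_jm_{j-1}$. Thus there is $\delta>0$ such that, for large $N$ and all $u\le2Z$,
$$\bar G(u)m(u)\ge b_jm_{j-1}(1-2/\sqrt N)^2\ge\mu+\delta.$$
The left side of (9) is therefore at least $\delta\,\mathbb P[S\le Z]$ for every $x\in[Z,2Z]$.

For the right side, separate the terms of $m$ with $i\ge j-1$ from those with $i\le j-2$. For $u>x$ this gives
$$m(u-x)-m(u)\le m_1\big(x/\sigma+e^{-N^2(u-x)/\sigma}\big).$$
Average (9) over $x\in[Z,2Z]$ to obtain
$$\delta\,\mathbb P[S\le Z]\le\frac1Z+m_1\Big(\frac{2Z}{\sigma}+\frac{\sigma}{N^2Z}\Big)\longrightarrow0.$$
By (8), $T_N(\mu)\le\lambda\big(b_j+e^{-\sqrt N}+\mathbb P[S\le Z]\big)\to\lambda b_j$.

**Step 3. Remaining supply rates.** The curves are 1-Lipschitz, so convergence extends to the finite endpoints of each $I_j$. On a gap $[b_{j+1}m_j,\ b_jm_j]$ with $j<n$, we have $f(\mu)/\mu=\lambda/m_j$. The ratio $T_N(\mu)/\mu$ is monotone and tends to this value at both endpoints, hence throughout the gap. On $(0,b_n\lambda]$ the ratio is nonincreasing, is at most $1$, and tends to $1$ at the right endpoint. So $T_N(\mu)\to\mu=f(\mu)$ there. ∎

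### A.2. Proof of Theorem 3

**Step 1. The effect of one additional patient.** Fix the patient arrival times and a finite set of distinct organ times, disjoint from them. The state of the list is the multiset $X$ of severities of the waiting patients. Let $X^-$ be $X$ with one maximal element removed. Put $\emptyset^-=\emptyset$ and $\max\emptyset=\bot$, where $\bot$ is ranked below $\Sigma$. If $X\subseteq X'$, then $X^-\subseteq X'^-$ and $\max X\le\max X'$.

At a given time, let $V(X)$ be the expected number of future transplants. Define
$$D(X,z)=1+V(X)-V(X+z)\quad(z\in\Sigma),\qquad D(X,\bot)=0,\qquad D(X,\dagger)=1.$$
We claim that, at every time, $D$ is nondecreasing in $X$ under inclusion and nondecreasing in $z$. The proof is by backward induction over the organ times. After the last organ, $V=0$ and the claim holds.

Suppose it holds for the function $D$ just after an organ. Let $\tilde D$ be the function just before. If $X\ne\emptyset$ and $z\in\Sigma$, then $(X+z)^-=X^-+\min\{z,\max X\}$. Also $\tilde D(\emptyset,z)=0$ for $z\in\Sigma$. Hence
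$$\tilde D(X,z)=D\big(X^-,\min\{z,\max X\}\big)\qquad(z\ne\dagger).$$
This is monotone in both arguments and at most $1$, so the claim holds for $\tilde D$.

At an earlier time with no intervening organ, the function equals $\mathbb E\tilde D(X_1,z_1)$. Here $X_1$ is the evolved list, including new arrivals, and $z_1$ is the independently evolved value of $z$, with $\bot$ held fixed. Nested lists can be coupled to remain nested, and $z_1$ is stochastically nondecreasing in $z$. The claim follows.

**Step 2. Concavity.** Let $H(O)$ be the expected number of transplants with organ times $O$. Take two further times $u<u'$. Adding an organ at $u'$ in state $X$ raises the expected count by $D(X^-,\max X)$, where $D$ refers to the organs of $O$ after $u'$. By Step 1, this gain is nondecreasing in $X$.

As in Lemma 1, an additional organ at $u$ can only shrink the set of patients waiting at $u'$. Therefore
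$$H(O\cup\{u,u'\})-H(O\cup\{u\})\le H(O\cup\{u'\})-H(O).$$
After rearrangement, this inequality is symmetric in $u$ and $u'$.

Let $h_k$ be the mean of $H$ over the patient arrivals and over $k$ independent uniform organ times in $[0,\tau]$. Then $0\le h_k\le k$ and $h_{k+2}-2h_{k+1}+h_k\le0$. With Poisson organs, the expected count is $\mathbb Eh_J$, where $J$ is Poisson with mean $\mu\tau$. Its second derivative in $\mu$ is
$$\tau^2\,\mathbb E[h_{J+2}-2h_{J+1}+h_J]\le0.$$
A lower limit of concave functions is concave, which proves (i).

With stationary arrivals of intensity $\lambda$, the curve also lies between $0$ and $\min\{\mu,\lambda\}$. A concave function on $[0,\infty)$ with these bounds is admissible. This proves necessity in (ii).

**Step 3. Choice of levels.** Let $f$ be concave and admissible. Let $f_\delta$ be its linear interpolant on the multiples of $\delta$ in $[0,1/\delta]$, extended as a constant. Then $\min\{\mu,\ \delta+\delta\mu+f_\delta(\mu),\ \lambda\}\to f(\mu)$ as $\delta\downarrow0$. It therefore suffices to approximate functions
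$$g(\mu)=\sum_{j=1}^na_j\min\{\mu,\nu_j\},\qquad a_j>0,\quad\nu_1>\dots>\nu_n>0,\quad\sum_ja_j=1,\quad\sum_ja_j\nu_j=\lambda.$$
Define levels by $b_j-b_{j+1}=a_j\nu_j/\lambda$ and $\lambda/m_j=a_1+\dots+a_j$. Use the waitlist (5) with stationary renewal arrivals, served earliest deadline first.

**Step 4. Concentration of arrival counts.** Let $C$ count patient arrivals in an interval of length $L$, where $L/N^{2j-2}\to\infty$ and $L/N^{2j}\to0$. Then $\mathbb EC=\lambda L$ and
$$\mathbb EC^2=\lambda L+2\lambda\int_0^L(L-x)m^{(N)}(x)\,dx=(\lambda m_j+o(1))L^2.$$
Take $\theta=(LN^{2j})^{-1/2}$, so that $\theta L\to0$ and $\theta\hat m(\theta)\to m_j$. Then
$$\mathbb P[C>0]=\lambda\int_0^L(1-A_N(x))\,dx\le\frac{\lambda e^{\theta L}}{\theta+\theta\hat m(\theta)}=\frac\lambda{m_j}+o(1).$$
Expanding the square below and using these three estimates gives
$$\mathbb E\big(C/L-m_j\mathbf 1\{C>0\}\big)^2\to0,\quad\text{and hence}\quad\mathbb P[C>0]\to\lambda/m_j. \tag{10}$$

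**Step 5. Upper bound.** Let $j$ be the number of indices $i$ with $\nu_i\ge\mu$. Then $g(\mu)=\lambda b_{j+1}+\lambda\mu/m_j$. For $j=0$ or $j=n$, this is the trivial bound $\lambda$ or $\mu$.

Otherwise take $L=N^{2j-1/2}$. Every transplant either goes to a patient with patience above $L$ or uses an organ that arrives within time $L$ after some patient arrival. The transplant rate is thus at most $\lambda\bar G_N(L)+\mu\,\mathbb P[C>0]$, which tends to $g(\mu)$.

**Step 6. Lower bound.** When points are matched to intervals containing them, assigning the points in increasing order to the available interval that ends first gives a maximum matching (Glover 1967). Earliest deadline first is this rule. It therefore suffices to exhibit some matching, possibly anticipating, with rate $g(\mu)-o(1)$.

Partition time into nested blocks, those of level $j$ having length $L_j=N^{2j-3/2}$. A block is *occupied* if a patient arrives in it. An organ has *type $j$* if $j$ is the lowest level at which its block is occupied. A patient has *class $j$* if their patience comes from component $j$ of (5).

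In each level-$j$ block, match the type-$j$ organs with class-$j$ patients who arrived in the preceding level-$j$ block and have patience above $2L_j$. Every such pair is feasible, and no patient or organ is considered twice.

Let $\chi$ indicate that the block is occupied, and write $\approx$ for a difference that tends to zero in mean. Applying (10) to the block, its predecessor, and their union shows that the two occupancy indicators agree with probability tending to one. A class-$j$ patience time exceeds $2L_j$ with probability tending to one. Hence, by (10) and the law of large numbers,
$$\frac{\#\{\text{eligible patients}\}}{L_j}\approx(b_j-b_{j+1})m_j\chi=\frac{m_j}{\lambda}a_j\nu_j\,\chi.$$

For $j\ge2$, apply (10) to each sub-block of level $j-1$ and average. The occupied sub-blocks cover a fraction $\approx C/(L_jm_{j-1})\approx(m_j/m_{j-1})\chi$ of the block. The organs are Poisson and independent of the patients. So, for every $j\ge1$,
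$$\frac{\#\{\text{type-}j\text{ organs}\}}{L_j}\approx\mu\Big(1-\frac{m_j}{m_{j-1}}\Big)\chi=\frac{m_j}{\lambda}a_j\mu\,\chi.$$
The number of matches is the smaller of the two counts. Since $\mathbb E\chi\to\lambda/m_j$, the matching rate at level $j$ tends to $a_j\min\{\mu,\nu_j\}$. Summing over $j$ gives $g(\mu)$. ∎

### A.3. Proof of Theorem 4

**Step 1. A formula for secant slopes.** Fix $\mu>0$, and let $\mathbb E_\nu$ denote stationary expectation at supply rate $\nu$. Let $w$ be the bounded solution on $[0,\bar y]$, given by the Neumann series, of the Volterra equation
$$w(z)=\lambda\bar G(z)-T(\mu)+\int_0^z\big[\mu-\bar G(z)m(z-x)\big]w(x)\,dx.$$
For $s\ge z$ put
$$v(z)=\int_0^zw(x)\,dx,\qquad r(z,s)=\lambda-\int_0^zm(s-x)w(x)\,dx.$$
The equation becomes
$$w(z)=\bar G(z)r(z,z)+\mu v(z)-T(\mu). \tag{11}$$

Multiply (3), at rate $\nu$, by $w(x)$ and integrate over $[0,z]$. This gives
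$$\nu\,\mathbb E_\nu v(S\wedge z)=\mathbb E_\nu[w(S);S\le z]+\mathbb E_\nu\big[\bar G(S)\big(\lambda-r(S\wedge z,S)\big)\big].$$
Substituting (11) yields
$$T(\nu)-T(\mu)=(\nu-\mu)\,\mathbb E_\nu v(S\wedge z)+R_\nu(z),$$
where
$$R_\nu(z)=\mathbb E_\nu\big[\mu v(z)-T(\mu)+\bar G(S)r(z,S);\ S>z\big].$$
Taking $\nu=\mu$ shows that $R_\mu\equiv0$. At $z=\bar y$ this gives $\mu v(\bar y)=T(\mu)$, because $\mathbb P[S>\bar y]>0$. Hence $R_\nu(\bar y)=0$ for every $\nu$, and
$$T(\nu)-T(\mu)=(\nu-\mu)\,\mathbb E_\nu v(S\wedge\bar y). \tag{12}$$

**Step 2. Proof of (i).** Combining $R_\mu(z)=0$ with (11) gives
$$w(z)=r(z,z)\,\mathbb E_\mu\big[\bar G(z)-\bar G(S)\mid S>z\big]+\int_0^z\mathbb E_\mu\big[\bar G(S)\big(m(S-x)-m(z-x)\big)\mid S>z\big]w(x)\,dx.$$
Since $m$ is nondecreasing and $M(x)/x\to\lambda$, we have $m\le\lambda$. The kernel of this Volterra equation is therefore bounded and nonnegative. Consequently, $w\ge0$ on any initial interval on which $r(z,z)\ge0$.

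The function $r(z,z)$ is continuous and equals $\lambda$ at $0$. Suppose it has a first zero $z_0\le\bar y$. Then $w\ge0$ on $[0,z_0]$, and $0=r(z_0,z_0)\ge\lambda(1-v(z_0))$. So $v(z_1)=1$ for some $z_1\le z_0$. For all $s\ge z_1$ we then have $r(z_1,s)\ge\lambda(1-v(z_1))=0$. By Lemma 1,
$$R_\mu(z_1)\ge(\mu-T(\mu))\,\mathbb P[S>z_1]>0,$$
a contradiction. Thus $w\ge0$ on $[0,\bar y]$, and $v$ is nondecreasing.

Recursion (1) is nondecreasing in $\xi^i$ and $s^i$, so $S$ is stochastically nonincreasing in the supply rate. By (12), for all $\nu>0$,
$$T(\nu)\le T(\mu)+(\nu-\mu)\,\mathbb E_\mu v(S\wedge\bar y).$$
Thus $T$ has an upper supporting line at every $\mu>0$. Being continuous at $0$, it is concave.

**Step 3. Proof of (ii).** For integers $k\ge2$, let
$$\bar G^{(k)}(x)=\tfrac12\big(e^{-kx}+e^{-x/k^2}\big)\mathbf 1\{x<k^2\},$$
with curve $T^{(k)}$ and stationary variables $\xi_k,S_k$.

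Since $1/\Psi(\theta)=\int_0^\infty e^{-\theta x}(1-A(x))\,dx$, the map $\theta\mapsto(\theta+\Psi(\theta))/2$ is an increasing bijection from $(0,\infty)$ onto $(\lambda/2,\infty)$. Let $\theta(\mu)$ be its inverse. We claim that
$$k\big(2T^{(k)}(\mu)/\lambda-1\big)\to\theta(\mu),\qquad\mu>\lambda/2. \tag{13}$$
If every $T^{(k)}$ were concave, (13) would make $\theta(\cdot)$ concave and hence $\Psi$ convex. So (13) proves (ii).

Choose $\lambda'\in(\lambda,2\mu)$ and a constant $B$ with $M(x)\le\lambda'x+B$. Then $\bar G^{(k)}(x)M(x)\le\lambda'x/2+\lambda'+B$. By (4), $\mathbb ES_k$ is bounded in $k$. In particular, the $\xi_k$ are tight.

The patience distributions converge on $[0,\infty]$ to equal masses at $0$ and $\infty$. By continuity of (1), every subsequential weak limit $\xi$ of $\xi_k$ satisfies
$$\xi\overset d=[\xi+\epsilon s-t]_+,$$
where $\epsilon$ is an independent Bernoulli$(1/2)$ variable. This Lindley recursion has negative drift, so its stationary distribution is unique.

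That distribution is $\mathbb P[\xi>x]=\eta e^{-\theta x}$, where $\theta=\theta(\mu)$ and $\eta=1-\theta/\mu$. Indeed, under this law $\xi+s$ is exponential with rate $\theta$. Stationarity then reduces to $\eta=\frac12(1+\eta)\hat A(\theta)$, which is equivalent to $2\mu=\theta+\Psi(\theta)$.

Because $A$ is continuous, a further application of (1) gives $\mathbb P[\xi_k=0]\to\mathbb P[\xi=0]=\theta/\mu$. On $(0,\infty)$, the density of $\xi_k$ is at most $\sup A'$. Therefore
$$k\,\mathbb Ee^{-kS_k}=\frac{k\mu}{k+\mu}\,\mathbb Ee^{-k\xi_k}\to\theta.$$
Finally, $|2\bar G^{(k)}(x)-1-e^{-kx}|\le2x/k^2$, and $\mathbb ES_k$ is bounded. This proves (13).

**Step 4. Proof of (iii).** If $m$ is nonincreasing and not constant, then
$$\Psi(\theta)=\theta+m(0)+\int_{(0,\infty)}e^{-\theta x}\,dm(x)$$
is strictly concave, and (ii) applies. Every other monotone $m$ is covered by (i). ∎

### A.4. Proof of Proposition 1

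Put $q=T(\mu)/\lambda=1-\alpha$. By admissibility,
$$T(x\mu)/\lambda\le\min\{1,\ q\max\{1,x\}\}\le q+q(1-q)x.$$
The last inequality can be checked separately on $[0,1]$, $[1,1/q]$, and $[1/q,\infty)$. Averaging over the waitlists gives $\Gamma\le2-q=1+\alpha$.

For the second bound, let $T^P$ be the curve with Poisson arrivals of intensity $\lambda$ and the same patience distribution. Take $w$ and $v$ from Appendix A.3 for this Poisson waitlist, and extend $w$ by zero beyond $\bar y$. Then $w\ge0$ and $0\le v\le T^P(\mu)/\mu\le1$. On all of $[0,\infty)$, equation (11) reads
$$w=\lambda\bar G\,(1-v)+\mu v-T^P(\mu).$$
Integrating identity (3) for the original waitlist against $w$ gives
$$T^P(\mu)-T(\mu)=\mathbb E\Big[\bar G(S)\int_0^S\big(m(S-x)-\lambda\big)w(x)\,dx\Big].$$
Since $m$ is nonincreasing, $m\ge\lambda$. Hence $T\le T^P$ at every supply rate.

If $\mu\le\lambda$, the equation for $w$ gives $w\le\lambda-T^P(\mu)\le\lambda\alpha$. The standard second-order renewal expansion gives $\int_0^\infty(m(x)-\lambda)\,dx=(c_a^2-1)/2$. Therefore
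$$T^P(\mu)\le T(\mu)\big(1+\tfrac12(c_a^2-1)\alpha\big).$$
The curve $T^P$ is nondecreasing by Lemma 1 and concave by Theorem 4(i). So $\sum_kT(x_k\mu)\le K\,T^P(\mu)$ for every $x\in\mathcal X$, and the bound follows. ∎
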